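\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tX}{\widetilde X}
\newcommand{\tU}{\widetilde U}
\newcommand{\tS}{\widetilde S}
\newcommand{\hX}{\widehat X}
\newcommand{\hS}{\widehat S}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\textbf{Tail Decoupling for Markov Chains}}
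\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{i+1}=\Phi(X_i,U_i)$ be a stationary Markov chain driven by i.i.d.\ variables, and let $\tX_{i+1}=\Phi(X_i,\tU_i)$ be its tangent--decoupled sequence. Bou-Rabee and de la Pe\~na showed that the variance of $S_N=\sum_{i\le N}f(X_i)$ is at most twice that of $\tS_N=\sum_{i\le N}f(\tX_i)$. We prove that for reversible chains the whole distribution is dominated:
\[
\Prob(|S_N|>33\,t)\;\le\;221\,\Prob(|\tS_N|>t)
\]
for every measurable $f$, every $N$ and every $t>0$. No moment or mixing condition is needed. For general tangent sequences such an inequality is false, by an example of Talagrand. It also fails for nonreversible chains, where we prove a maximal version that uses a second, backward companion. For reversible chains we further obtain a converse for all moments; in particular $\|\tS_N\|_q\le Cq\|S_N\|_q$ for $q\ge1$, and the order $q$ is optimal. Finally, for arbitrary stationary chains we replace the factor $2$ by the best possible one, $1+\sqrt{1-1/N}$.
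\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) method estimates an integral $\mu(f)$ by the average
\[
\bar f_N=\frac1N\sum_{i=1}^N f(X_i)
\]
along a chain with invariant law $\mu$. The error of this estimate is hard to quantify because its terms are dependent. Bou-Rabee and de la Pe\~na \cite{BD} proposed comparing the chain with a companion sequence whose terms are independent once the path of the chain, called the backbone, is given. Their main inequality says that the variance of $\bar f_N$ is at most twice the variance of the companion average.

At a fixed sample size, a variance bound controls the probability of a large error only through Chebyshev's inequality, and for $f\notin L^2(\mu)$ it gives nothing. In this paper we compare the error probabilities themselves. The tool that makes this possible is time reversal.

\subsection{Chains Driven by Auxiliary Randomness}

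Let $(\mathbb S,\mathcal S)$ be a measurable space, $(U_i)_{i\ge0}$ an i.i.d.\ sequence independent of $X_0$, and $\Phi$ a measurable map. We consider
\begin{equation}\label{eq:chain}
X_{i+1}=\Phi(X_i,U_i),\qquad X_0\sim\mu,
\end{equation}
where $\mu$ is invariant for the kernel $P(x,\cdot)=\Prob(\Phi(x,U_0)\in\cdot)$. \emph{The chain is stationary throughout the paper.}

A \emph{reverse update map} is a measurable map $\Phi^*$ whose kernel $P^*$ satisfies
\[
\mu(dx)P(x,dy)=\mu(dy)P^*(y,dx).
\]
The chain read backward is then Markov with kernel $P^*$. On a standard Borel space such a map always exists, after a uniform variable has been adjoined to each $U_i$. The chain is \emph{reversible} if one may take $\Phi^*=\Phi$, and in that case we always do. Random-scan Gibbs samplers and Metropolis--Hastings algorithms are reversible, as is Hamiltonian Monte Carlo with full momentum refreshment.

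\subsection{Forward and Backward Companions}

\begin{definition}[Companion sequences]
Let $(\tU_i)$ be a copy of $(U_i)$, independent of $X_0$ and $(U_i)$. For $i\ge1$ put
\[
\tX_i=\Phi(X_{i-1},\tU_{i-1}),\qquad \hX_i=\Phi^*(X_{i+1},\tU_{i-1}).
\]
\end{definition}

The first of these is the tangent--decoupled sequence of \cite{BD}, which redraws each state from its predecessor. The second redraws each state from its successor. We allow the observable to depend on time. For measurable $f_1,\dots,f_N:\mathbb S\to\R$ and $0\le k\le N$, write
\[
S_k=\sum_{i=1}^k f_i(X_i),\qquad
\tS_k=\sum_{i=1}^k f_i(\tX_i),\qquad
\hS_k=\sum_{i=1}^k f_i(\hX_i).
\]
Centering constants can be absorbed into the $f_i$. For instance, $f_i=f-\mu(f)$ gives $S_N=N(\bar f_N-\mu(f))$.

\subsection{Main results}

The principal result is a comparison of tails with absolute constants.

\begin{theorem}[Tail comparison]\label{thm:tail}
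Let $N\ge1$, let $f_1,\dots,f_N$ be measurable, and let $t>0$.
\begin{enumerate}[label=(\alph*)]
\item If the chain \eqref{eq:chain} is reversible, then
\begin{equation}\label{eq:tail}
\Prob(|S_N|>33t)\;\le\;221\,\Prob(|\tS_N|>t).
\end{equation}
\item For every chain \eqref{eq:chain} with a reverse update map,
\[
\Prob\Bigl(\max_{k\le N}|S_k|>31t\Bigr)\;\le\;
113\Bigl[\Prob\Bigl(\max_{k\le N}|\tS_k|>t\Bigr)+\Prob\Bigl(\max_{k\le N}|\hS_k|>t\Bigr)\Bigr].
\]
\end{enumerate}
\end{theorem}

The variance bound of \cite{BD} is an instance of an inequality valid for all decoupled tangent sequences \cite{DYA}; see \cite{DG,KW} for this theory. In the same generality, Hitczenko \cite{H94} proved that $\|S_N\|_q\le C\|\tS_N\|_q$ for $q\ge1$ with an absolute constant. Hitczenko and Montgomery-Smith \cite[Theorem~1.1]{HM} extended this to functions of moderate growth, with a constant depending on the growth exponent.

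Theorem~\ref{thm:tail} does not follow from tangency. An example of Talagrand, reported in \cite{H93}, shows that the tail of an adapted sum need not be dominated by that of its decoupled version. Even domination for all convex functions fails \cite[Proposition~2.3]{HM}. Section~\ref{sec:runs} exhibits the same obstruction in a stationary chain with finitely many states. Thus, whatever the constants, reversibility cannot be dropped from (a) and the backward term cannot be dropped from (b). The nearest analogue of \eqref{eq:tail} known to us is the tail decoupling theorem for $U$-statistics \cite{DM}, whose proof is quite different.

The second result shows that, for reversible chains, the companion does not overstate the moments of the error either.

\begin{theorem}[Converse comparison]\label{thm:converse}
There is an absolute constant $C$ with the following property. Let the chain \eqref{eq:chain} be reversible and let $q\ge1$. Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\Psi(0)=0$ and $x^{-q}\Psi(x)$ nonincreasing. Then, for all $N$ and all measurable $f_1,\dots,f_N$,
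\[
\E\Psi(|\tS_N|)\;\le\;(Cq)^q\,\E\Psi(|S_N|).
\]
In particular $\|\tS_N\|_q\le Cq\|S_N\|_q$. The order $q$ in this last bound is optimal.
\end{theorem}

The third result returns to the variance. It lowers the constant of \cite[Theorem~1.3]{BD} to its exact value at each sample size and adds the exact bound in the other direction.

\begin{theorem}[Exact variance comparison]\label{thm:variance}
Let $f_1=\dots=f_N=f\in L^2(\mu)$. For every chain \eqref{eq:chain},
\begin{equation}\label{eq:variance}
\Bigl(1-\sqrt{1-\tfrac1N}\Bigr)\Var(\tS_N)\;\le\;\Var(S_N)\;\le\;\Bigl(1+\sqrt{1-\tfrac1N}\Bigr)\Var(\tS_N),
\end{equation}
and both constants are best possible for every $N$. If the chain is reversible, then also $\Var(\tS_N)\le5\,\Var(S_N)$, and $5$ is the best constant independent of $N$.
\end{theorem}

The lower constant in \eqref{eq:variance} tends to zero, so Theorem~\ref{thm:converse} is also false without reversibility.

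The idea behind Theorem~\ref{thm:tail} is the following. If the chain makes a large fluctuation with probability $a$, tangency yields a comparable fluctuation of the companion with probability at least of order $a^2$. But a large fluctuation can be cut at some time $m$ into two halves, and these are independent given $X_m$. If their conditional probabilities are $a$ and $b$, both occur with probability $ab\le\max(a^2,b^2)$. We decouple the later half forward in time and the earlier half backward in time, and the squaring then costs nothing. The work lies in letting $m$ be random and in removing the maxima in the reversible case.

Forward and backward martingales are a classical tool for reversible processes \cite{LZ,NPSS,LPP}, and that idea underlies Lemma~\ref{lem:shift} and Proposition~\ref{prop:fourier} below. To our knowledge the splitting argument just described is new.

Sections~\ref{sec:symmetric} and~\ref{sec:tail} prove Theorem~\ref{thm:tail}. Sections~\ref{sec:converse} and~\ref{sec:variance} treat the converse and the variance. Section~\ref{sec:CI} draws consequences for error bounds, and Section~\ref{sec:examples} contains two examples, one of which proves the optimality claim in Theorem~\ref{thm:converse}.

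\section{Tangent Decoupling for Symmetric Increments}\label{sec:symmetric}

This section concerns a general filtration $(\F_i)_{0\le i\le n}$. Its results will be applied once in each direction of time.

\subsection{Unions of Adapted Events}

The first lemma is standard; compare \cite{H88} and \cite[Theorem~5.2.1]{KW}.

\begin{lemma}[Unions and compensators]\label{lem:union}
Let $E_i\in\F_i$, $E=\bigcup_{i=1}^nE_i$ and $\Lambda=\sum_{i=1}^n\Prob(E_i\mid\F_{i-1})$. Then $\Prob(E,\ \Lambda\le c)\le\E(\Lambda\wedge c)$ for all $c>0$, and
\[
\tfrac12\E(\Lambda\wedge1)\le\Prob(E)\le2\,\E(\Lambda\wedge1).
\]
\end{lemma}

\begin{proof}
The partial sums $\Lambda_i$ of $\Lambda$ are predictable, so
\[
\Prob(E,\ \Lambda\le c)\le\sum_i\Prob(E_i,\ \Lambda_i\le c)
=\E\sum_i(\Lambda_i-\Lambda_{i-1})\one_{\{\Lambda_i\le c\}}\le\E(\Lambda\wedge c).
\]
Taking $c=1$ and adding $\Prob(\Lambda>1)$ gives the upper bound on $\Prob(E)$. For the lower bound, let $\tau$ be the first $i$ for which $E_i$ occurs, with $\tau=n$ off $E$. Then $\E\Lambda_\tau=\Prob(E)$ and $\Lambda\wedge1\le\one_E+\Lambda_\tau$.
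\end{proof}

\subsection{Fluctuations When the Companion Is Concentrated}

Let $d_1,\dots,d_n$ be adapted real variables whose conditional laws $\kappa_i=\mathcal L(d_i\mid\F_{i-1})$ are symmetric. Fix $s>0$ and define
\begin{align}
Y&=(\kappa_1*\dots*\kappa_n)\bigl(\{x:|x|>s\}\bigr),\label{eq:Y}\\
A_m&=\Bigl\{\Bigl|\sum_{i=j}^kd_i\Bigr|>6s\text{ for some }m<j\le k\le n\Bigr\},\qquad 0\le m\le n.\notag
\end{align}
Thus $Y$ is the conditional tail probability of the decoupled sum, and the events $A_m$ decrease with $m$. The next proof combines the classical iteration of Kahane and Hoffmann-J{\o}rgensen (see \cite{KW}) with an exponential martingale, in the spirit of \cite{D99}.

\begin{lemma}[Transfer of concentration]\label{lem:transfer}
We have $\Prob(\max_i|d_i|>s)\le8\,\E Y$. Moreover, for every $m$ and every $\varepsilon>0$,
\[
\Prob(A_m,\ Y\le\varepsilon\mid\F_m)\le12\varepsilon .
\]
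\end{lemma}

\begin{proof}
We may assume $\varepsilon<1/12$. Define $\theta>0$ by $e^{2\theta s}=1/(2\varepsilon)$, and write $\bar x=x\one_{\{|x|\le s\}}$.

\paragraph{Step 1: Independent summands.}
Let $\xi_1,\dots,\xi_n$ be independent and symmetric, and put $y=\Prob(|\sum_i\xi_i|>s)$ and $\lambda=\sum_i\Prob(|\xi_i|>s)$. L\'evy's inequality for the largest term gives $1-e^{-\lambda}\le\Prob(\max_i|\xi_i|>s)\le2y$. Hence
\begin{equation}\label{eq:jumps}
\lambda\wedge1\le4y .
\end{equation}
Now fix $j$ and condition on $(|\xi_i|)_{i\le n}$. Reorder the summands so that those with $i>j$ and $|\xi_i|\le s$ come first, in their original order. The one-sided L\'evy inequality, followed by averaging, gives
\[
\Prob\Bigl(\max_{k}\sum_{j<i\le k}\bar\xi_i>s\Bigr)\le2\,\Prob\Bigl(\sum_i\xi_i>s\Bigr)=y .
\]
When a truncated sum first exceeds $s$, it is at most $2s$. Restarting at that time and iterating, we see that every block sum $T=\sum_{m<i\le k}\bar\xi_i$ satisfies $\Prob(T>(2l-1)s)\le y^l$ for all integers $l\ge1$. If $y\le\varepsilon$, it follows that
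\begin{equation}\label{eq:mgf}
\prod_{m<i\le k}\E e^{\theta\bar\xi_i}=\E e^{\theta T}\le\sum_{l\ge0}\varepsilon^le^{\theta(2l+1)s}=2e^{\theta s}.
\end{equation}

\paragraph{Step 2: Large increments.}
Apply Step 1 to each realization of $(\kappa_1,\dots,\kappa_n)$. By \eqref{eq:jumps}, the variable $\Lambda=\sum_i\Prob(|d_i|>s\mid\F_{i-1})$ satisfies $\Lambda\wedge1\le4Y$. Lemma~\ref{lem:union} now gives the first assertion. On $\{Y\le\varepsilon\}$ we have $\Lambda\le4\varepsilon$, so the same lemma, used conditionally on $\F_m$, gives
\[
\Prob\Bigl(\max_{i>m}|d_i|>s,\ Y\le\varepsilon\Bigm|\F_m\Bigr)\le4\varepsilon .
\]

\paragraph{Step 3: Small increments.}
The process
\[
W_k=\prod_{m<i\le k}\frac{e^{\theta\bar d_i}}{\E[e^{\theta\bar d_i}\mid\F_{i-1}]},\qquad k\ge m,
\]
is a positive martingale with $W_m=1$. If $Y\le\varepsilon$ and $\sum_{m<i\le k}\bar d_i>3s$, then \eqref{eq:mgf} gives $W_k>e^{2\theta s}/2=1/(4\varepsilon)$. By Doob's inequality, the conditional probability that this happens for some $k$ is at most $4\varepsilon$. The same holds with $-d_i$ in place of $d_i$.

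On $A_m$, either $|d_i|>s$ for some $i>m$, or $|\sum_{m<i\le k}\bar d_i|>3s$ for some $k$. Adding the three bounds completes the proof.
\end{proof}

\subsection{A Maximal Inequality}

The next lemma is the form of the ``squaring'' step that we need. Because the maximum is inside the expectation, it can be used at a random index that is not a stopping time. The absorption argument in its proof resembles that of \cite[Lemma~2.2]{HM}.

\begin{lemma}[Squared fluctuation probabilities]\label{lem:max}
With $a_m=\Prob(A_m\mid\F_m)$,
\[
\E\max_m\bigl(a_m\one_{A_m}\bigr)\le48\,\E Y .
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$, and let $\sigma$ be the first $m$ with $a_m>\lambda$, or $\infty$ if there is none. Since the $A_m$ decrease,
\[
G:=\Bigl\{\max_m a_m\one_{A_m}>\lambda\Bigr\}=\bigcup_m\bigl(\{\sigma=m\}\cap A_m\bigr).
\]
Conditioning on $\F_m$ in each term gives $\Prob(G)\ge\lambda\Prob(\sigma<\infty)$. In the same way, Lemma~\ref{lem:transfer} gives
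\[
\Prob(G,\ Y\le\lambda/24)\le\tfrac\lambda2\,\Prob(\sigma<\infty)\le\tfrac12\Prob(G).
\]
Hence $\Prob(G)\le2\Prob(Y>\lambda/24)$. Integrate over $\lambda>0$.
\end{proof}

\section{Tail Comparison}\label{sec:tail}

Fix $t>0$ and put $\widetilde\delta=\Prob(|\tS_N|>t)$ and $\widehat\delta=\Prob(|\hS_N|>t)$. For $1\le i\le N$ let
\[
d_i^+=f_i(X_i)-f_i(\tX_i),\qquad d_i^-=f_i(X_i)-f_i(\hX_i).
\]
We use the forward and backward filtrations
\begin{align*}
\F_i&=\sigma(X_0,\dots,X_i;\ \tU_0,\dots,\tU_{i-1}),&&0\le i\le N,\\
\Hh_i&=\sigma(X_i,\dots,X_{N+1};\ \tU_{i-1},\dots,\tU_{N-1}),&&1\le i\le N+1 .
\end{align*}

\subsection{Splitting the Backbone}

Outside a small event, the sum along the chain follows its backward companion up to some time and its forward companion afterward.

\begin{proposition}[Splitting time]\label{prop:split}
Outside an event of probability at most $112\,\widetilde\delta+96\,\widehat\delta$, there is a random $m\in\{1,\dots,N\}$ such that
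\begin{equation}\label{eq:split}
|S_k-\hS_k|\le12t\quad(0\le k<m),\qquad
\Bigl|\sum_{i=m}^kd_i^+\Bigr|\le16t\quad(m\le k\le N).
\end{equation}
\end{proposition}

\begin{proof}
We apply Section~\ref{sec:symmetric} with $s=2t$ in both directions of time.

\paragraph{Step 1: Two conditionally symmetric sequences.}
Given $\F_{i-1}$, the states $X_i$ and $\tX_i$ are independent with law $P(X_{i-1},\cdot)$. So $d_i^+$ is $\F_i$-measurable and conditionally symmetric. For this sequence, the variable $Y^+$ of \eqref{eq:Y} is the probability, given the backbone, that two conditionally independent copies of $\tS_N$ differ by more than $2t$. Hence $\E Y^+\le2\widetilde\delta$.

Given $\Hh_{i+1}$, the states $X_i$ and $\hX_i$ are independent with law $P^*(X_{i+1},\cdot)$. So $d_N^-,\dots,d_1^-$ is adapted and conditionally symmetric for $\Hh_{N+1}\subset\dots\subset\Hh_1$, and the corresponding variable satisfies $\E Y^-\le2\widehat\delta$.

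For $1\le m\le N$ define
\begin{align*}
A_m&=\Bigl\{\Bigl|\sum_{i=j}^kd_i^+\Bigr|>12t\text{ for some }m<j\le k\le N\Bigr\},& a_m&=\Prob(A_m\mid\F_m),\\
B_m&=\Bigl\{\Bigl|\sum_{i=j}^kd_i^-\Bigr|>12t\text{ for some }1\le j\le k<m\Bigr\},& b_m&=\Prob(B_m\mid\Hh_m).
\end{align*}
Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:twomax}
\E\max_m a_m\one_{A_m}\le96\,\widetilde\delta,\qquad
\E\max_m b_m\one_{B_m}\le96\,\widehat\delta .
\end{equation}

\paragraph{Step 2: Fluctuations on both sides are rare.}
The event $A_m$ depends only on $X_m,\dots,X_N$ and on the $\tU_j$ with $j\ge m$. The event $B_m$ depends only on $X_1,\dots,X_m$ and on the $\tU_j$ with $j\le m-2$. Thus $A_m\in\Hh_m$ and $B_m\in\F_m$. By the Markov property, $a_m$ and $b_m$ are functions of $X_m$, so both are measurable for $\F_m$ and for $\Hh_m$.

Let $\tau$ be the first $m$ such that $B_m$ occurs and $a_m\le b_m$, if there is one. Then $\{\tau=m\}\in\F_m$. Since the $A_m$ decrease,
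\begin{align*}
\Prob\Bigl(\bigcup_m A_m\cap B_m\cap\{a_m\le b_m\}\Bigr)
&\le\sum_m\Prob(\{\tau=m\}\cap A_m)\\
&=\sum_m\E\bigl[a_m\one_{\{\tau=m\}}\bigr]\le\E\max_m b_m\one_{B_m}.
\end{align*}
Let $\tau'$ be the last $m$ such that $A_m$ occurs and $b_m<a_m$, if there is one. Then $\{\tau'=m\}\in\Hh_m$. Since the $B_m$ increase,
\[
\Prob\Bigl(\bigcup_m A_m\cap B_m\cap\{b_m<a_m\}\Bigr)
\le\sum_m\E\bigl[b_m\one_{\{\tau'=m\}}\bigr]\le\E\max_m a_m\one_{A_m}.
\]
By \eqref{eq:twomax}, $\Prob(\bigcup_mA_m\cap B_m)\le96(\widetilde\delta+\widehat\delta)$.

\paragraph{Step 3: Choice of $m$.}
Discard $\bigcup_mA_m\cap B_m$. Discard also $\{\max_i|d_i^+|>2t\}$, which has probability at most $16\widetilde\delta$ by Lemma~\ref{lem:transfer}. Let $m$ be the last index for which $B_m$ fails; it exists because $B_1=\emptyset$. This gives the first bound in \eqref{eq:split}. If $m=N$, the second is immediate. If $m<N$, then $B_{m+1}$ occurs, so $A_{m+1}$ fails. The terms $d_m^+$ and $d_{m+1}^+$ contribute at most $4t$, and the later terms at most $12t$.
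\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
Suppose that \eqref{eq:split} holds and that $|\tS_k|,|\hS_k|\le t$ for all $k$. Then $|S_k|\le13t$ for $k<m$. For $k\ge m$,
\[
|S_k|\le|S_{m-1}|+|\tS_k-\tS_{m-1}|+16t\le31t .
\]
The claim follows from Proposition~\ref{prop:split} and a union bound.
\end{proof}

\subsection{Matching the Two Companions}

For part (a) we must replace $\hS_{m-1}$ by $\tS_{m-1}$, knowing only the tail of the complete sum $\tS_N$. Reversibility makes this possible.

\begin{lemma}[Shifting a reversible chain]\label{lem:shift}
Let the chain be reversible and let $g_1,\dots,g_N:\mathbb S\to\R$ be measurable. Put $T_k^\pm=\sum_{i\le k}g_i(X_{i\pm1})$ and $\delta=\Prob(|T_N^-|>t)$. Then
\[
\Prob\Bigl(\max_{k\le N}|T_k^+-T_k^-|>4t\Bigr)\le12\,\delta .
\]
\end{lemma}

\begin{proof}
By stationarity, $\Prob(|T_N^+|>t)=\delta$ as well. For $1\le k\le N$, let $c_k(x)$ be the smallest median of $\sum_{i=k+1}^Ng_i(X_{i-k})$ for the chain started at $x$. This function is measurable, and $c_N=0$. The variable
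\[
Z_k^\pm=T_k^\pm+c_k(X_{k\pm1})
\]
is a conditional median of $T_N^\pm$ given $X_0,\dots,X_{k\pm1}$. At the first $k$ with $|Z_k^\pm|>t$, the conditional probability of $\{|T_N^\pm|>t\}$ is therefore at least $1/2$. As in L\'evy's inequality, for each sign,
\begin{equation}\label{eq:levy}
\Prob\Bigl(\max_k|Z_k^\pm|>t\Bigr)\le2\delta .
\end{equation}

For $1\le k<N$ put $r_k(x,y)=g_{k+1}(y)+c_{k+1}(y)-c_k(x)$, and consider the events
\[
E_k=\{|r_k(X_{k+1},X_{k+2})|>2t\},\qquad E_k'=\{|r_k(X_{k+1},X_k)|>2t\}.
\]
Since $r_k(X_{k+1},X_{k+2})=Z_{k+1}^+-Z_k^+$, we have $\Prob(\bigcup_kE_k)\le2\delta$. By reversibility,
\[
\Prob(E_k\mid X_0,\dots,X_{k+1})=\Prob(E_k'\mid X_{k+1},\dots,X_{N+1}).
\]
So the $E_k$, read forward, and the $E_k'$, read backward, have the same compensator $\Lambda$. Two applications of Lemma~\ref{lem:union} give $\Prob(\bigcup_kE_k')\le2\E(\Lambda\wedge1)\le8\delta$.

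Substituting the definitions shows that
\[
T_k^+-T_k^-=Z_k^+-Z_{k+1}^-+r_k(X_{k+1},X_k),\qquad1\le k<N,
\]
while $T_N^+-T_N^-=Z_N^+-Z_N^-$. All these differences are at most $4t$ in absolute value outside $\bigcup_kE_k'$ and the two events in \eqref{eq:levy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
Condition on $(\tU_i)$ and put $g_i(x)=f_i(\Phi(x,\tU_{i-1}))$. Since $\Phi^*=\Phi$, we have $\tS_k=T_k^-$ and $\hS_k=T_k^+$. Applying stationarity and Lemma~\ref{lem:shift}, and then averaging over $(\tU_i)$, we obtain
\[
\widehat\delta=\widetilde\delta,\qquad \Prob\Bigl(\max_k|\hS_k-\tS_k|>4t\Bigr)\le12\,\widetilde\delta .
\]
Discard this event, the event $\{|\tS_N|>t\}$, and the exceptional event of Proposition~\ref{prop:split}. Their total probability is at most $(12+1+208)\widetilde\delta=221\widetilde\delta$. On what remains,
\[
|S_N|\le|S_{m-1}-\hS_{m-1}|+|\hS_{m-1}-\tS_{m-1}|+\Bigl|\sum_{i=m}^Nd_i^+\Bigr|+|\tS_N|\le(12+4+16+1)t .\qedhere
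\]
\end{proof}

\section{Converse Comparison}\label{sec:converse}

In this section $C$ denotes an absolute constant that may change from line to line. We use the following form of the Burkholder--Rosenthal inequality, due to Hitczenko; see \cite[Theorem~4.1]{P}. For real martingale differences $\xi_i$ and $q\ge2$,
\begin{equation}\label{eq:BR}
\Bigl\|\sum_i\xi_i\Bigr\|_q\le C\sqrt q\,\Bigl\|\sum_i\E[\xi_i^2\mid\F_{i-1}]\Bigr\|_{q/2}^{1/2}+Cq\,\Bigl\|\max_i|\xi_i|\Bigr\|_q .
\end{equation}

We also need a Rosenthal-type estimate for nonnegative terms; compare \cite{H90}. What matters is that the leading coefficient does not depend on the exponent.

\begin{lemma}[Sums and their compensators]\label{lem:comp}
Let $\eta_1,\dots,\eta_n$ be bounded, nonnegative and adapted to a filtration $(\F_i)$, and let $r\ge1$. Put $\alpha_i=\E[\eta_i\mid\F_{i-1}]$ and $J=(\sum_i\E\eta_i^r)^{1/r}$. Then
\[
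\Bigl\|\sum_i\eta_i\Bigr\|_r\le e\Bigl\|\sum_i\alpha_i\Bigr\|_r+rJ,\qquad
\Bigl\|\sum_i\alpha_i\Bigr\|_r\le e\Bigl\|\sum_i\eta_i\Bigr\|_r+erJ .
\]
\end{lemma}

\begin{proof}
The case $r=1$ is trivial, so let $r>1$. Treating $y\ge(r-1)h$ and $y<(r-1)h$ separately gives
\begin{equation}\label{eq:elem}
(y+h)_+^{r-1}\le e\,y_+^{r-1}+(rh)^{r-1}\qquad(y\in\R,\ h\ge0).
\end{equation}
Let $G_i=\sum_{j\le i}(\eta_j-e\alpha_j)$ and $y=G_{i-1}-e\alpha_i$. By convexity and \eqref{eq:elem},
\[
(G_i)_+^r\le y_+^r+r\eta_i(y+\eta_i)_+^{r-1}\le y_+^r+er\eta_iy_+^{r-1}+(r\eta_i)^r .
\]
The first two terms on the right have conditional mean $y_+^r+er\alpha_iy_+^{r-1}\le(G_{i-1})_+^r$. Summing gives $\|(G_n)_+\|_r\le rJ$, which proves the first bound.

Next let $K_i=\sum_{j\le i}(\alpha_j-e\eta_j)$ and $z=K_{i-1}+\alpha_i$. By convexity and \eqref{eq:elem} with $y=z-e\eta_i$ and $h=e\eta_i$,
\[
(K_i)_+^r\le z_+^r-er\eta_i(z-e\eta_i)_+^{r-1}\le z_+^r-r\eta_iz_+^{r-1}+(er\eta_i)^r .
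\]
The first two terms on the right have conditional mean $z_+^r-r\alpha_iz_+^{r-1}\le(K_{i-1})_+^r$. Hence $\|(K_n)_+\|_r\le erJ$, which proves the second bound.
\end{proof}

Working with complex exponentials avoids any integrability assumption on the $f_i$.

\begin{proposition}[Comparison on the circle]\label{prop:fourier}
If the chain is reversible, then for all $\theta\in\R$ and $q\ge2$,
\[
\bigl\|e^{\ii\theta\tS_N}-1\bigr\|_q\le Cq\,\bigl\|e^{\ii\theta S_N}-1\bigr\|_q .
\]
\end{proposition}

\begin{proof}
Write $\varepsilon=\|e^{\ii\theta S_N}-1\|_q$ and $u_i=e^{\ii\theta f_i}$. Set $u_{N+1}=\phi_{N+1}=1$, and for $1\le i\le N+1$ define
\[
\phi_{i-1}=P(u_i\phi_i),\quad
\rho_i(x,y)=|u_i(y)\phi_i(y)-\phi_{i-1}(x)|,\quad
v_i(x)=\int\rho_i(x,y)^2P(x,dy).
\]

\paragraph{Step 1: The forward martingale.}
The process
\[
L_i=\E[e^{\ii\theta S_N}-1\mid\F_i]=e^{\ii\theta S_i}\phi_i(X_i)-1,\qquad 0\le i\le N,
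\]
is a bounded martingale with $|L_i-L_{i-1}|=\rho_i(X_{i-1},X_i)$. Let $V_k=\sum_{i\le k}v_i(X_{i-1})$ be its predictable variation. We recall three standard estimates. First, convexity, predictability and summation by parts give
\[
\E V_N^{q/2}\le\frac q2\sum_i\E\bigl[V_i^{q/2-1}(|L_i|^2-|L_{i-1}|^2)\bigr]\le\frac q2\,\E\bigl[V_N^{q/2-1}|L_N|^2\bigr],
\]
so by H\"older's inequality
\begin{equation}\label{eq:V}
\|V_N\|_{q/2}\le\tfrac q2\,\varepsilon^2 .
\end{equation}
Second, the map from a random variable to its martingale differences has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. By the Riesz--Thorin theorem,
\begin{equation}\label{eq:diag}
\sum_i\E\rho_i(X_{i-1},X_i)^q\le(2\varepsilon)^q .
\end{equation}
Third, on $B=\{\min_{0\le i\le N}|\phi_i(X_i)|<\frac12\}$ we have $\max_i|L_i|>\frac12$. Doob's inequality gives $\Prob(B)\le(2\varepsilon)^q$.

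\paragraph{Step 2: Reversing the increments.}
For $1\le i\le N$ let $\eta_i=\rho_{i+1}(X_i,X_{i-1})^2$. By reversibility, $\eta_i$ has the law of $\rho_{i+1}(X_i,X_{i+1})^2$, and
\[
\E[\eta_i\mid X_i,\dots,X_{N+1}]=v_{i+1}(X_i).
\]
We use Lemma~\ref{lem:comp} with $r=q/2$; here $J\le4\varepsilon^2$ by \eqref{eq:diag}. Its first bound, applied backward in time, and \eqref{eq:V} give $\|\sum_i\eta_i\|_{q/2}\le Cq\varepsilon^2$. Its second bound, applied forward in time, then gives $\|\sum_i\E[\eta_i\mid\F_{i-1}]\|_{q/2}\le Cq\varepsilon^2$. Consequently $R_i(x,y)=\rho_i(x,y)+\rho_{i+1}(y,x)$ satisfies
\begin{equation}\label{eq:R}
\Bigl\|\sum_{i=1}^N\E[R_i(X_{i-1},X_i)^2\mid\F_{i-1}]\Bigr\|_{q/2}\le Cq\varepsilon^2,\qquad
\sum_{i=1}^N\E R_i(X_{i-1},X_i)^q\le(4\varepsilon)^q .
\end{equation}
By tangency, \eqref{eq:R} also holds for $R_i(X_{i-1},\tX_i)$.

\paragraph{Step 3: From the chain to its companion.}
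Inserting $\phi_i(y)$ and using $|u_i|=1$, we find
\[
\bigl|\overline{u_i(y)}\,\phi_{i-1}(x)-u_{i+1}(x)\phi_{i+1}(x)\bigr|\le R_i(x,y).
\]
The second term on the left does not depend on $y$. Therefore
\begin{equation}\label{eq:osc}
|\phi_{i-1}(x)|\,|u_i(y)-u_i(y')|\le R_i(x,y)+R_i(x,y').
\end{equation}
Choose an odd measurable $w:\R\to[-\pi,\pi]$ with $e^{\ii w(x)}=e^{\ii x}$, so that $|w(x)|\le\frac\pi2|e^{\ii x}-1|$. Since $d_i^+$ is conditionally symmetric, the variables
\[
\xi_i=w(\theta d_i^+)\,\one_{\{|\phi_{i-1}(X_{i-1})|\ge1/2\}}
\]
are martingale differences. By \eqref{eq:osc}, $|\xi_i|\le\pi R_i(X_{i-1},X_i)+\pi R_i(X_{i-1},\tX_i)$. Now \eqref{eq:BR} and \eqref{eq:R} give $\|\sum_i\xi_i\|_q\le Cq\varepsilon$.

Off $B$ we have $e^{\ii\theta(S_N-\tS_N)}=e^{\ii\sum_i\xi_i}$. Hence
\[
\bigl\|e^{\ii\theta\tS_N}-e^{\ii\theta S_N}\bigr\|_q\le\Bigl\|\sum_i\xi_i\Bigr\|_q+2\Prob(B)^{1/q}\le Cq\varepsilon,
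\]
and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $p=q+1\ge2$. For real $x\ne0$,
\[
\int_0^1|e^{\ii\theta x}-1|^2\,d\theta=2\Bigl(1-\frac{\sin x}{x}\Bigr)\ge\frac{x^2\wedge1}{4}.
\]
Together with Jensen's inequality and $|e^{\ii\theta x}-1|\le|\theta x|\wedge2$, this gives
\[
2^{-p}(|x|\wedge1)^p\le\int_0^1|e^{\ii\theta x}-1|^p\,d\theta\le2^p(|x|\wedge1)^p .
\]
Apply Proposition~\ref{prop:fourier} with exponent $p$ at frequency $\theta/a$, and integrate over $\theta\in[0,1]$. For every $a>0$ we obtain
\begin{equation}\label{eq:trunc}
\E\Bigl(\frac{|\tS_N|}{a}\wedge1\Bigr)^p\le(Cp)^p\,\E\Bigl(\frac{|S_N|}{a}\wedge1\Bigr)^p .
\end{equation}
For $x>0$, Fubini's theorem gives
\[
\int_0^\infty\Bigl(\frac xa\wedge1\Bigr)^p\,d\Psi(a)=p\,x^p\int_x^\infty\Psi(b)\,b^{-p-1}\,db .
\]
This lies between $\Psi(x)$ and $p\Psi(x)$, because $\Psi(x)\le\Psi(b)\le(b/x)^q\Psi(x)$ for $b\ge x$. Integrating \eqref{eq:trunc} against $d\Psi(a)$ proves the inequality with constant $p(Cp)^p$, which is at most $(C'q)^q$ for an absolute $C'$. Optimality of the order is proved in Section~\ref{sec:three}.
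\end{proof}

\section{Variance Comparison}\label{sec:variance}

For $g\in L^2(\mu)$, write
\[
\En(g)=\E\bigl(g(X_1)-Pg(X_0)\bigr)^2=\|g\|_{L^2(\mu)}^2-\|Pg\|_{L^2(\mu)}^2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
We may assume $\mu(f)=0$. As in \cite{DYA}, decompose $S_N=M_N+D$, where
\[
M_k=\sum_{i=1}^k\bigl(f(X_i)-Pf(X_{i-1})\bigr),\qquad D=\sum_{i=1}^NPf(X_{i-1}).
\]
Conditioning on the backbone gives $\Var(\tS_N)=\E M_N^2+\E D^2$.

\paragraph{Step 1: The two inequalities.}
The variable $D$ is $\F_{N-1}$-measurable, and $\E M_k^2=k\En(f)$ by stationarity. Thus
\begin{align*}
|\Var(S_N)-\Var(\tS_N)|=2\,|\E[M_{N-1}D]|
&\le2\sqrt{1-\tfrac1N}\,\|M_N\|_2\|D\|_2\\
&\le\sqrt{1-\tfrac1N}\,\Var(\tS_N).
\end{align*}

\paragraph{Step 2: Sharpness.}
For $N=1$ both bounds are equalities. Let $N\ge2$ and $c=\pm\sqrt{N/(N-1)}$. Step 1 is an equality, with the sign of $c$, when $D=cM_{N-1}$. We approximate this situation.

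Fix an integer $L\ge1$. Put $\gamma_{-1}=0$, $\gamma_0=1$ and $\gamma_n=1+c$ for $1\le n<N$. Extend the sequence by $\gamma_{n+jN}=(1-j/L)_+\gamma_n$ for $0\le n<N$ and $j\ge1$. Let $(\zeta_i)_{i\in\mathbb Z}$ be independent uniform signs, and set
\[
X_i=(\zeta_i,\dots,\zeta_{i-LN}),\qquad f(X_i)=\sum_{k=0}^{LN}(\gamma_k-\gamma_{k-1})\zeta_{i-k}.
\]
This is a chain of the form \eqref{eq:chain}, with $M_k=\zeta_1+\dots+\zeta_k$ and
\[
D=cM_{N-1}+\sum_{n\ge0}(\gamma_{n+N}-\gamma_n)\zeta_{-n}.
\]
The last sum has variance $L^{-1}\sum_{n=0}^{N-1}\gamma_n^2$. Hence $\Var(S_N)/\Var(\tS_N)\to1\pm\sqrt{1-1/N}$ as $L\to\infty$.

\paragraph{Step 3: Reversible chains.}
If $P$ is self-adjoint, then $\En(g)-\En(Pg)=\|g-P^2g\|_{L^2(\mu)}^2\ge0$. Define $h_{N+1}=0$ and $h_i=f+Ph_{i+1}$. Then
\[
S_N=Ph_1(X_0)+\sum_{i=1}^N\bigl(h_i(X_i)-Ph_i(X_{i-1})\bigr).
\]
The variable $D=S_N-M_N$ has the same expansion, with $h_i-f=Ph_{i+1}$ in place of $h_i$ inside the sum. By orthogonality,
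\begin{align*}
\Var(S_N)&=\Var_\mu(Ph_1)+\sum_{i=1}^N\En(h_i),\\
\Var(\tS_N)&=\Var_\mu(Ph_1)+\sum_{i=1}^N\bigl(\En(Ph_{i+1})+\En(h_i-Ph_{i+1})\bigr).
\end{align*}
The last summand is at most $2\En(h_i)+3\En(h_{i+1})$, which gives the constant $5$.

For the reversible Gaussian AR(1) chain $X_{i+1}=aX_i+U_i$ and $f(x)=x$, the ratio $\Var(\tS_N)/\Var(S_N)$ tends to $a^2+(1-a)^2$ as $N\to\infty$ \cite[Section~5.2]{BD}. Letting $a\downarrow-1$ shows that $5$ cannot be lowered.
\end{proof}

\section{Consequences for error bounds}\label{sec:CI}

For reversible samplers, every tail bound for the companion average now carries over to the chain, and the two averages converge in probability at the same rate.

\begin{corollary}[Transfer of error bounds]\label{cor:CI}
Let the chain \eqref{eq:chain} be reversible, let $f\in L^1(\mu)$, and put
\[
\Delta_N=\bar f_N-\mu(f),\qquad \widetilde\Delta_N=\frac1N\sum_{i=1}^Nf(\tX_i)-\mu(f).
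\]
\begin{enumerate}[label=(\alph*)]
\item If $r>0$ and $\Prob(|\widetilde\Delta_N|>r)\le\alpha/221$, then the interval $\bar f_N\pm33r$ contains $\mu(f)$ with probability at least $1-\alpha$.
\item For every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$,
\[
\E\Psi(|\Delta_N|)\le221\,\E\Psi(33|\widetilde\Delta_N|).
\]
If $\Psi$ is also convex and $\Psi(0)=0$, the right side is at most $\E\Psi(7293|\widetilde\Delta_N|)$.
\item For any numbers $b_N>0$, the sequence $(b_N\Delta_N)$ is tight if and only if $(b_N\widetilde\Delta_N)$ is tight. The same equivalence holds for convergence to zero in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is \eqref{eq:tail} with $f_i=f-\mu(f)$. Part (b) follows by integrating \eqref{eq:tail} over the level sets of $\Psi$, and from $221\Psi(x)\le\Psi(221x)$ in the convex case. In (c), one direction is \eqref{eq:tail}. For the other, apply Theorem~\ref{thm:converse} with $q=1$ and $\Psi(x)=(x/a)\wedge1$, $a>0$.
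\end{proof}

\begin{remark}
The constants $33$ and $221$ have not been optimized, and they are too large for routine numerical use. Their value is that they do not depend on the sampler, the observable, the sample size or the confidence level. For the asymptotic intervals of \cite[Corollary~4.2]{BD}, Theorem~\ref{thm:variance} gives a complementary guarantee. For a reversible chain, they are asymptotically at most $\sqrt{10}$ times as wide as intervals built from the true asymptotic variance.
\end{remark}

\section{Case Studies: Two Finite Chains}\label{sec:examples}

Both examples use a single centered observable $f_1=\dots=f_N=f$.

\subsection{The success-runs chain}\label{sec:runs}

This example follows the mechanism of Talagrand's, in which the stakes rise along a run of successes.

\begin{proposition}[Failure without reversibility]
For every $K$ there are a stationary chain with finitely many states, a centered $f$ and an $N$ such that
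\[
\Prob(|S_N|>K)>K\,\Prob\Bigl(\max_{k\le N}|\tS_k|>1\Bigr).
\]
\end{proposition}

\begin{proof}
Choose $N$ with $\sum_{j\le N}1/j>K+1$. On $\{0,\dots,N\}$, let the chain move from $j<N$ to $j+1$ with probability $\varepsilon$ and to $0$ otherwise. From $N$ it moves to $0$. Then $\mu(j)=\mu(0)\varepsilon^j$. Put $g(0)=0$, $g(j)=1/(N+1-j)$ for $j\ge1$, and $f=g-\mu(g)$.

For small $\varepsilon$ we have $\mu(0)\ge\frac12$ and $N\mu(g)\le1$. The path $X_i=i$, $0\le i\le N$, then shows that $\Prob(S_N>K)\ge\varepsilon^N/2$.

Consider an outcome of $(X_0,\dots,X_{N-1},\tX_1,\dots,\tX_N)$ in which $\max_{i<N}X_i=h$ and exactly $l$ of the $\tX_i$ are nonzero. Its probability is at most $\varepsilon^{h+l}$. Suppose that $h+l\le N$. Every $\tX_i$ is at most $h+1$, so either $l=0$ or
\[
\sum_ig(\tX_i)\le\frac{l}{N-h}\le1 .
\]
In both cases $\max_k|\tS_k|\le1$. The number of outcomes depends only on $N$, so $\Prob(\max_k|\tS_k|>1)=O(\varepsilon^{N+1})$. Let $\varepsilon\to0$.
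\end{proof}

\subsection{A reversible chain with three states}\label{sec:three}

\begin{proposition}[Optimal order in the converse]
For every $q\ge1$ there are a stationary reversible chain, a centered $f$ and an $N$ such that $\|S_N\|_q\le3$ and $\|\tS_N\|_q\ge2^{-17}q$.
\end{proposition}

\begin{proof}
Let $N=\lceil q\rceil$ and $\delta=8^{-N}$. On $\{0,1,2\}$ take
\[
P=\begin{pmatrix}1-\delta&\delta&0\\1-\delta&0&\delta\\0&\frac12&\frac12\end{pmatrix},
\qquad \mu=\frac{(1-\delta,\ \delta,\ 2\delta^2)}{1+2\delta^2},
\qquad f=\one_{\{1\}}-\mu(1).
\]
Detailed balance holds. From state $1$, the chain returns to $1$ within $N$ steps with probability at most $N\delta$. The number $V$ of visits to $1$ at times $1,\dots,N$ therefore satisfies $\Prob(V\ge j+1)\le(N\delta)^j$, and
\[
\E V^q\le\sum_{j\ge0}(j+1)^q(N\delta)^j\le\sum_{j\ge0}(2^qN\delta)^j\le2 .
\]
Hence $\|S_N\|_q\le2+N\delta\le3$.

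The event that $X_0=\dots=X_{N-1}=2$ and $\tX_1=\dots=\tX_N=1$ has probability at least $\delta^24^{-N}=2^{-8N}$. On it, $\tS_N\ge N/2$. Since $q\le N\le2q$, we get $\|\tS_N\|_q\ge2^{-17}q$.
\end{proof}

\section{Conclusion}

For a stationary reversible chain, the tangent--decoupled sum controls every tail probability of the original sum up to absolute constants, and the original sum in turn controls every moment of the decoupled one. Neither statement holds for general stationary chains. For those, the maximal tail comparison holds once a backward companion is added, and the variance comparison has the exact constants $1\pm\sqrt{1-1/N}$.

The best constants in \eqref{eq:tail} remain unknown. It would also be useful to estimate the tail of the companion from simulation output, since Corollary~\ref{cor:CI} could then yield computable confidence intervals at a fixed sample size.

\end{document}
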